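# How Much Memory Can a Markov Test See? The Effective Order of a Learned Markov Decision Process

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests of the Markov assumption (MA) on continuous state spaces depend on a learned model of the dynamics. Their theory asks for a learning error below $N^{-1/4}$, where $N$ is the number of observations. We find the exact limits of inference without this requirement. Suppose a Markov decision process of order $\kappa$ is learned with error $N^{-a}$, where $0<a<1/2$ and $1/(2a)$ is not an integer. We show that its *effective order* is $M=\kappa\lfloor 1/(2a)\rfloor$. At the root-$N$ scale, no valid test detects memory confined to the last $M$ steps, while a higher-order forward-backward test detects the remaining memory with Neyman–Pearson power. The same $M$ governs policy evaluation: the optimal asymptotic variance is the efficiency bound of a process of order $M$.

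## 1 Introduction

Most reinforcement learning methods model the data by a Markov decision process (MDP). When MA fails, one can add lagged variables to obtain a high-order MDP (HMDP), or move to a partially observable MDP (POMDP). Shi et al. (2020) introduced a test to guide this choice. It multiplies the residuals of a forward learner and a backward learner, and it has the correct level when both learners converge faster than $N^{-1/4}$.

That rate is hardest to reach where the test is most needed. An $s$-smooth regression in $D$ variables has minimax error $N^{-s/(2s+D)}$, which is too slow once $D\ge 2s$, and $D$ grows with every added lag. This paper asks which violations of MA can be detected with a learner of a given accuracy, and how much precision one gains by assuming MA.

### 1.1 Contributions and advances

First, we determine the best possible local power at every noncritical polynomial learning rate. Consider a local alternative with score $\zeta$, which may have infinite memory. Let $\Pi_M\zeta$ be the part of $\zeta$ explained by the last $M$ state-action pairs and the new state. Let $\Phi$ be the standard normal distribution function and $z_\alpha$ its upper $\alpha$-quantile. The optimal power of a level-$\alpha$ test of order $\kappa$ is
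$$\Phi\big(\|\zeta-\Pi_M\zeta\|-z_\alpha\big),$$
where $M$ depends on the learning error $N^{-a}$ as follows.

| Exponent $a$ | $(1/4,1/2)$ | $(1/6,1/4)$ | $(1/8,1/6)$ | $(1/10,1/8)$ | … |
|---|---|---|---|---|---|
| Effective order $M$ | $\kappa$ | $2\kappa$ | $3\kappa$ | $4\kappa$ | … |

Thus $N^{-1/4}$ is the first of infinitely many thresholds. It is needed to detect short memory at the root-$N$ scale, but not to detect long memory.

Second, we construct tests that reach this power. Their bias is a product of $m+1$ learning errors, where $m$ can be any positive integer. The case $m=1$ contains the shortest-lag moment of Shi et al. (2020).

Third, we find the exact local minimax risk for the long-run value of a policy. It is given by the semiparametric efficiency bound of the order-$M$ model, although the process has order $\kappa$.

Lastly, the two results complement each other. Local violations that no valid test can detect do not bias the optimal estimator, and testing beforehand does not change its limiting distribution.

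### 1.2 Related work

Chen and Hong (2012) test the Markov property by local polynomial regression. Zhou et al. (2023) implement forward-backward learning with generative models and retain the $N^{-1/4}$ requirement. A recent self-normalized test (arXiv:2612.49051) also uses conditional generators. We know of no earlier power envelope that accounts for the learning error.

We treat the learner as a black box, following Balakrishnan et al. (2023) and Jin and Syrgkanis (2024). Our lower bound stores information in the fine structure of a continuous state. This idea comes from Shah and Peters (2020), and it is related to the mixtures of Robins et al. (2009) and the latent-state constructions of Dann et al. (2021). We determine how far such information can travel under a given error budget.

Kallus and Uehara (2022) and Liao et al. (2022) derive efficiency bounds for policy values and attain them under product-rate conditions. Hu and Wager (2023) weight partial histories to evaluate policies in POMDPs. In the spirit of Robins et al. (2008), Shi et al. (2021) use higher-order debiasing to attain the MDP bound for a discounted value at arbitrarily slow polynomial rates. They assume a bounded conditional density ratio whose numerator has a point mass at the initial state. No such ratio exists on the atomless state spaces studied here.

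The expansion behind our preliminary value estimator is related to the Mori–Zwanzig memory corrections of Lorpaiboon et al. (2024).

### 1.3 Organization of the paper

Section 2 defines the models. Section 3 treats testing, and Section 4 treats estimation after a model has been selected. Section 5 works out two examples. The appendices contain the estimator and the remaining proofs.

## 2 Model setup

### 2.1 MDPs, HMDPs and learners

The state space $\mathbb S\subseteq\mathbb R^d$ is a Borel set with an atomless probability measure $\lambda$. The action set $\mathcal A$ is finite. Write $X_t=(S_t,A_t)$, $X_{i:j}=(X_i,\dots,X_j)$ and $\mathcal F_t=\sigma(X_s:s\le t)$. A *window* is a stretch of consecutive observations of fixed length.

In an MDP of order $l$, the conditional $\lambda$-density of $S_t$ given $\mathcal F_{t-1}$ is a kernel $p(\cdot\mid X_{t-l:t-1})$. Fix $B\ge2$, and let $\mathcal P_l$ be the set of these kernels with $1/B\le p\le B$. No smoothness is assumed.

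**(C1)** Actions follow a known policy $b(a\mid S_t)\ge1/B$. The data are $n$ independent stationary trajectories of length $T$. We let $T\to\infty$, allow any $n\ge1$, and put $N=nT$.

Norms of kernels are taken with respect to products of $\lambda(ds)$ and $\lambda(ds)b(a\mid s)$. Fix an order $\kappa\ge1$ and any $p_0\in\mathcal P_\kappa$ with $2/B\le p_0\le B/2$. Define
$$\mathcal N(\varepsilon)=\{p\in\mathcal P_\kappa:\|p-p_0\|_2\le\varepsilon\}.$$

**(C2)** A learner supplies a kernel $\hat p\in\mathcal N(\varepsilon)$, where $\varepsilon=\varepsilon_N\to0$. It is trained on independent data, on which we condition.

The null hypothesis is $p\in\mathcal N(\varepsilon)$. When $\hat p=p_0$, this is exactly the set of kernels in $\mathcal P_\kappa$ compatible with the learner's accuracy. A sequence of tests is *valid* if
$$\limsup_N\ \sup_{p\in\mathcal N(\varepsilon)}\mathbb P_p(\text{reject})\le\alpha .$$
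Our lower bounds hold even for procedures that know $p_0$ and $\varepsilon$.

**(C3)** For a fixed integer $m\ge1$, we have $\sqrt N\varepsilon^{m+1}\to0$ and $\sqrt N\varepsilon^m\to\infty$.

We put $M=\kappa m$. If $\varepsilon=N^{-a}$, where $0<a<1/2$ and $1/(2a)$ is not an integer, then (C3) holds with $m=\lfloor1/(2a)\rfloor$.

### 2.2 Local alternatives

Extend the stationary process under $p_0$ to all integer times. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote its $L^2$ inner product and norm. A *score* is a square-integrable function $\zeta$ of $(\dots,X_{-2},X_{-1},S_0)$ with $\mathbb E(\zeta\mid\mathcal F_{-1})=0$.

Let $\mathcal T$ be the space of scores. For $l\ge\kappa$, let $\mathcal T_l$ consist of those that depend only on $(X_{-l:-1},S_0)$. The orthogonal projection from $\mathcal T$ onto $\mathcal T_l$ is
$$\Pi_l\zeta=\mathbb E(\zeta\mid X_{-l:-1},S_0).$$

Write $\zeta_{i,t}$ for $\zeta$ evaluated on trajectory $i$ at time $t$. A *local alternative with score $\zeta$* is any sequence of data laws $\mathbb Q_N$ such that, under $p_0$,
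$$\log\frac{d\mathbb Q_N}{d\mathbb P_{p_0}}=\frac1{\sqrt N}\sum_{i,t}\zeta_{i,t}-\frac{\|\zeta\|^2}2+o_p(1).\tag{1}$$
This definition does not restrict the length of the memory.

For bounded $\zeta\in\mathcal T_l$, we use a version centered at every history and set
$$q_{u\zeta}=p_0(1+u\zeta).$$
This kernel lies in $\mathcal P_l$ for small $|u|$. The choice $u=N^{-1/2}$ satisfies (1); see Appendix B.1.

Split $X_{-j\kappa:-1}$ into consecutive blocks $Y_1,\dots,Y_j$ of length $\kappa$. A score is *simple of depth $j$* if
$$\zeta=\sum_{i=1}^R g_{i,1}(Y_1)\cdots g_{i,j-1}(Y_{j-1})\,f_i(Y_j,S_0),\tag{2}$$
where all factors are bounded and $\int f_i(y,s)p_0(s\mid y)\lambda(ds)=0$ for every $y$. These scores are dense in $\mathcal T_{j\kappa}$. Indeed, sums of bounded products are dense in $L^2$, and subtracting the conditional mean given $\mathcal F_{-1}$ changes only the last factor.

## 3 Testing the Markov assumption

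### 3.1 Learning error can imitate memory

Our first result shows that each factor of $\varepsilon$ can carry information across $\kappa$ more steps. It holds at every sample size.

**Theorem 1.** *Let $\zeta$ be simple of depth $j$. There is $c>0$ with the following property. Whenever $\varepsilon\le1$ and $|u|\le c\varepsilon^j$, there are random kernels $p_J\in\mathcal N(\varepsilon)$ such that, under any stationary policy and as $J\to\infty$:*

*(i) for fixed $n$ and $T$, the law of the data, averaged over $p_J$, converges in total variation to its law under $q_{u\zeta}$;*

*(ii) the stationary mean of any bounded window function under $p_J$ converges in probability to its mean under $q_{u\zeta}$.*

*In particular, the power of any test at $q_{u\zeta}$ is at most its size over $\mathcal N(\varepsilon)$.*

The kernels $p_J$ are uniformly within $O(\varepsilon)$ of $p_0$. The obstruction therefore also applies to learners of forward and backward conditional characteristic functions.

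### 3.2 Forward-backward learning of higher order

Fix $m\ge1$ and $l>M=\kappa m$. Divide the window $\xi=(X_{-l:-1},S_0)$ into $m+2$ blocks:

- $Y_0=X_{-l:-M-1}$ is the distant past;
- $Y_1,\dots,Y_m$ are consecutive blocks of length $\kappa$ covering $X_{-M:-1}$;
- $Y_{m+1}=S_0$ is the new state.

Under $p\in\mathcal P_\kappa$, these blocks form a Markov chain. Let $\mu_j$ be the law of $Y_j$, and let $k_j$ be the density of $(Y_j,Y_{j+1})$ with respect to $\mu_j\otimes\mu_{j+1}$. Integrating a function against the second argument of $k_j$ predicts forward, and integrating against the first predicts backward. Let $\hat k_j$ be the corresponding ratio in the fitted model $\hat p$.

For $I\subseteq\{0,\dots,m\}$, cut the window between $Y_j$ and $Y_{j+1}$ for each $j\in I$. Given a law $\nu$ of the window, let $\nu_I$ be the product of the marginal laws of the resulting pieces. For bounded $F(\xi)$, define
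$$\Gamma_m(F;\nu)=\sum_{I\subseteq\{0,\dots,m\}}(-1)^{|I|}\int F\prod_{j\in I}\hat k_j(y_j,y_{j+1})\,d\nu_I.\tag{3}$$
Each term rejoins independent pieces of trajectories using the learner.

**Theorem 2.** *Let $\nu$ be the window law under $p\in\mathcal P_\kappa$. For any bounded $\hat k_0,\dots,\hat k_m$,*
$$\Gamma_m(F;\nu)=\int F\prod_{j=0}^m(k_j-\hat k_j)\,d\mu_0\cdots d\mu_{m+1}.\tag{4}$$
*Consequently,*
$$|\Gamma_m(F;\nu)|\le\|F\|_\infty\prod_{j=0}^m\|k_j-\hat k_j\|_{L^2(\mu_j\otimes\mu_{j+1})}.$$

**Proof.** By the Markov property, $\nu_I$ has density $\prod_{j\notin I}k_j$ with respect to $\mu_0\otimes\dots\otimes\mu_{m+1}$. Summing over $I$ gives (4). Apply the Cauchy–Schwarz inequality to the products over even and odd $j$. Within each product the factors have disjoint arguments, so its norm factorizes. ∎

Take $\kappa=m=1$ and $F=g(X_{-2})f(S_0)$. Then (3) becomes
$$\mathbb E\big[\{g(X_{-2})-\hat\psi(X_{-1})\}\{f(S_0)-\hat\varphi(X_{-1})\}\big],$$
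where $\hat\psi$ and $\hat\varphi$ are backward and forward predictions. With Fourier functions $f$ and $g$, this is the shortest-lag moment of Shi et al. (2020).

Let $\hat\nu$ be the empirical law of all observed windows, and put $\hat\Gamma_m(F)=\Gamma_m(F;\hat\nu)$. Its influence function will be
$$F_p^\circ=F-\mathbb E_p(F\mid Y_{0:m})-\mathbb E_p(F\mid Y_{1:m+1})+\mathbb E_p(F\mid Y_{1:m}).\tag{5}$$
Write $F^\circ=F_{p_0}^\circ$. Since $Y_0$ and $Y_{m+1}$ are independent given $Y_{1:m}$,
$$F^\circ=(I-\Pi_M)\{F-\mathbb E(F\mid\mathcal F_{-1})\}.$$
Thus $F^\circ$ is the orthogonal projection of $F$ onto $\mathcal T\ominus\mathcal T_M$.

> **Algorithm 1: Higher-order forward-backward test**
>
> **Input:** $\kappa$, $m$, $F$, $\alpha$, the learner $\hat p$ and the data.
>
> **Step 1.** In the fitted model, compute $\hat k_0,\dots,\hat k_m$ and $\hat s^2=\mathbb E_{\hat p}(F_{\hat p}^\circ)^2$.
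>
> **Step 2.** Compute $\hat\Gamma_m(F)$ from (3).
>
> **Reject** order $\kappa$ if $\sqrt N\,\hat\Gamma_m(F)>z_\alpha\hat s$.

When $F$ is a product over blocks, Step 2 consists of matrix-vector products and takes $O(N^2)$ operations for fixed $m$.

### 3.3 Asymptotic validity and optimality

**Theorem 3 (validity).** *Assume (C1), fix $m$ and $l$, and let $\varepsilon\to0$. Uniformly over $|F|\le1$ and $p,\hat p\in\mathcal P_\kappa$ with $\|p-\hat p\|_2\le2\varepsilon$,*
$$\hat\Gamma_m(F)=\int F_p^\circ\,d\hat\nu+O(\varepsilon^{m+1})+o_p(N^{-1/2}).\tag{6}$$
*If $\sqrt N\varepsilon^{m+1}\to0$ and $\mathbb E_p(F_p^\circ)^2$ stays bounded away from zero, the rejection probability of Algorithm 1 tends uniformly to $\alpha$.*

The next theorem is our main result on testing.

**Theorem 4 (optimal power).** *Assume (C1)–(C3), and consider a local alternative with score $\zeta\in\mathcal T$.*

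*(i) Every valid sequence of tests satisfies*
$$\limsup_N\mathbb Q_N(\mathrm{reject})\le\Phi\big(\|\zeta-\Pi_M\zeta\|-z_\alpha\big).$$

*(ii) If $F^\circ\ne0$, Algorithm 1 is valid and its power tends to*
$$\Phi\big(\langle F^\circ,\zeta\rangle/\|F^\circ\|-z_\alpha\big).$$
*The supremum of this limit over bounded window functions $F$ equals the bound in (i). If $\zeta\notin\mathcal T_M$ is bounded and has finite memory, $F=\zeta$ attains it.*

Part (i) allows $\hat p=p_0$. A test that must tolerate an error $\varepsilon$ therefore loses this power even when its learner happens to be much more accurate. No data-driven choice of $m$ avoids the loss.

Shorter memory becomes detectable when it is stronger. The required strength is as follows.

**Theorem 5 (detection boundary).** *Assume (C1) and (C2). Let $\zeta$ be simple of depth $j\ge2$, with $\zeta\notin\mathcal T_{(j-1)\kappa}$. Consider the alternatives $q_{u\zeta}$ with $0<u\to0$, and put*
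$$u_*=N^{-1/2}+\varepsilon^j.$$
*If $u/u_*\to0$, the power of every test is at most its size plus $o(1)$. If $u/u_*\to\infty$, the test that rejects when $\hat\Gamma_{j-1}(\zeta)>\sqrt{uu_*}$ has size tending to zero and power tending to one.*

## 4 Model selection and policy evaluation

Suppose that order $\kappa$ has been selected. We now ask how much this model improves estimation. We consider two kinds of parameter:

**(a)** a window mean $\theta(p)=\mathbb E_pG$, with $G$ bounded;

**(b)** the long-run value $\theta(p)=\mathbb E_p^\pi r(X_0)$ of a stationary policy $\pi$, with a known bounded reward function $r$.

Here $\mathbb E^\pi_p$ is the stationary expectation when actions follow $\pi$. Both parameters are defined for MDPs of every order.

Appendix B.6 shows that for each $l\ge\kappa$ there is a gradient $\chi_l\in\mathcal T_l$ such that, for bounded $\zeta\in\mathcal T_l$,
$$\theta(q_{u\zeta})=\theta(p_0)+u\langle\chi_l,\zeta\rangle+O(u^2).\tag{7}$$
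Thus $\sigma_l^2=\|\chi_l\|^2$ is the semiparametric efficiency bound at $p_0$ in the order-$l$ model. In case (b),
$$\chi_l=\omega_l\,\delta,\qquad \delta=\sum_{t\ge0}\Big[\mathbb E^\pi_{p_0}\{r(X_t)\mid\mathcal F_{-1},S_0\}-\mathbb E^\pi_{p_0}\{r(X_t)\mid\mathcal F_{-1}\}\Big].\tag{8}$$
Here $\delta$ is the temporal-difference error, and $\omega_l$ is the ratio of the stationary densities of $X_{-l:-1}$ under $\pi$ and $b$.

**Theorem 6 (optimal risk).** *Assume (C1)–(C3), and let $\theta$ be of type (a) or (b). Let $\ell\ge0$ be a bounded, continuous, nondecreasing function of $|x|$. Then, with $Z$ standard normal,*
$$\lim_N\ \inf_{\hat\theta}\ \sup_{p\in\mathcal N(\varepsilon)}\mathbb E_p\,\ell\big(\sqrt N\{\hat\theta-\theta(p)\}\big)=\mathbb E\,\ell(\sigma_MZ).$$
*The estimator in Appendix A attains this limit without knowing $p_0$ or $\varepsilon$. It satisfies*
$$\sqrt N\{\hat\theta-\theta(p)\}\Rightarrow N(0,\sigma_M^2)$$
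*along every sequence $p\in\mathcal N(\varepsilon)$.*

The variance can be estimated by its value in the fitted model, which gives a Wald interval.

**Corollary 1.** *Assume (C1)–(C3). Let the data follow $q=q_{\zeta/\sqrt N}$, where $\zeta\in\mathcal T_l$ is bounded and $l\ge M$. The estimator in Appendix A satisfies*
$$\sqrt N\{\hat\theta-\theta(q)\}\Rightarrow N\big(-\langle\chi_l,\zeta-\Pi_M\zeta\rangle,\ \sigma_M^2\big),$$
*and it is asymptotically independent of the statistic in Algorithm 1.*

The same component $\zeta-\Pi_M\zeta$ determines both the best power and the bias. If it vanishes, the Wald interval keeps its coverage, including conditionally on non-rejection. At the root-$N$ scale, passing a test of order $\kappa$ thus supports only an order-$M$ model, and the optimal estimator needs no more than that.

## 5 Examples

Take $\kappa=1$ and $p_0\equiv1$.

### 5.1 Short and persistent memory

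Let $f$ be bounded, with mean zero and variance one under $\lambda$. By Theorem 5, the detection boundary for the second-order score $f(S_0)f(S_{-2})$ is $N^{-1/2}+\varepsilon^2$.

Compare this with the fading memory
$$\zeta=f(S_0)\sum_{j\ge1}\beta^jf(S_{-j}),\qquad 0<\beta<1,$$
which has the geometric form associated with a persistent hidden state. Here
$$\|\zeta-\Pi_M\zeta\|^2=\frac{\beta^{2M+2}}{1-\beta^2}.$$
Slow learning therefore costs only the factor $\beta^{-2(M-1)}$ in local efficiency.

For instance, let $\varepsilon=N^{-0.11}$ and $\beta=0.9$, so that $M=4$. Persistent memory remains detectable at amplitude $N^{-1/2}$, with an efficiency loss of about $1.9$. The second-order alternative requires amplitude $N^{-0.22}$.

### 5.2 Policy values

Let $b$ be uniform, let $\pi$ be deterministic, and let $r$ depend only on the state. Then (8) gives
$$\sigma_M^2=|\mathcal A|^M\operatorname{Var}_\lambda(r).$$
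The optimal variance is multiplied by the number of actions each time $a$ falls past one of $1/4,1/6,1/8,\dots$.

### 5.3 Scope

The exact constants require bounded positive transition densities, a known behavior policy and $T\to\infty$. We do not determine them at the critical rates $\varepsilon\asymp N^{-1/(2m)}$. The lower bounds concern procedures that rely only on the learner's accuracy, and further structure such as smoothness may permit more. Theorem 6 does not cover discounted values from an external initial distribution.

## References

- Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
- Chen, B. and Hong, Y. (2012). Testing for the Markov property in time series. *Econometric Theory* 28.
- Dann, C., Mansour, Y., Mohri, M., Sekhari, A. and Sridharan, K. (2021). Agnostic reinforcement learning with low-rank MDPs and rich observations. arXiv:2106.11519.
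- Hu, Y. and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics* 51.
- Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.
- Kallus, N. and Uehara, M. (2022). Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. *Operations Research* 70.
- Liao, P., Qi, Z., Wan, R., Klasnja, P. and Murphy, S. (2022). Batch policy learning in average reward Markov decision processes. *Annals of Statistics* 50.
- Lorpaiboon, C., Guo, S. C., Strahan, J., Weare, J. and Dinner, A. R. (2024). Accurate estimates of dynamical statistics using memory. arXiv:2311.07881.
- McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. *Annals of Probability* 2.
- Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.
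- Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.
- *Self-normalized conditional independence testing for time series with conditional generators.* arXiv:2612.49051.
- Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics* 48.
- Shi, C., Wan, R., Song, R., Lu, W. and Leng, L. (2020). Does the Markov decision process fit the data: testing for the Markov property in sequential decision making. arXiv:2002.01751.
- Shi, C., Wan, R., Chernozhukov, V. and Song, R. (2021). Deeply-debiased off-policy interval estimation. arXiv:2105.04646.
- van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes.* Springer.
- Yoshihara, K. (1976). Limiting behavior of U-statistics for stationary, absolutely regular processes. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 35.
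- Zhou, Y., Shi, C., Li, L. and Yao, Q. (2023). Testing for the Markov property in time series via deep conditional generative learning. *JRSS B* 85.

## Appendix A. Additional details regarding the estimator

We start from a root-$N$ estimator and reduce its variance by subtracting a forward-backward statistic.

### A.1 A martingale decomposition

Fix $p\in\mathcal P_\kappa$, a stationary policy $\pi$ and a bounded function $G(X_{-l:0})$ with $l\ge\kappa$. Time shifts are denoted by subscripts. Conditional expectations given the past are defined at every history by running the process forward. Put
$$U_0=\sum_{t\ge0}\mathbb E_p^\pi(G_t-\mathbb E_p^\pi G\mid\mathcal F_0),\qquad W_0=\mathbb E_p^\pi(U_1\mid\mathcal F_0).$$
The series converges geometrically by Lemma 1 below. Define
$$D_p^\pi G=\mathbb E_p^\pi(U_0\mid\mathcal F_{-1},S_0)-W_{-1},\qquad \bar D_p^\pi G=U_0-\mathbb E_p^\pi(U_0\mid\mathcal F_{-1},S_0).$$
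These are bounded window functions. The first is centered over the new state and the second over the new action. They satisfy the pointwise identity
$$G-\mathbb E_p^\pi G=D_p^\pi G+\bar D_p^\pi G+W_{-1}-W_0.\tag{9}$$
In this notation, $\delta=D_{p_0}^\pi r$.

### A.2 A preliminary estimator

In case (a), let $\tilde\theta$ be the sample mean of $G$, and put $\phi_p=G$.

In case (b), use windows $\xi=(Y_0,\dots,Y_m)$ made of $m+1$ consecutive blocks, all of length $\kappa$. Let $\mu$ be the law of one block. Let $k$ be the density of two adjacent blocks with respect to $\mu\otimes\mu$, and let $\hat k$ be its fitted counterpart. Write $\varrho(y)$ for the product of $\pi/b$ over a block, and $r(y)$ for the reward at its last pair.

Given a window law $\nu'$, consider the following linear system for functions $v_0,\dots,v_m$:
$$
\begin{aligned}
Q_j(y)&=\int\hat k(y,Y_0')\varrho(Y_0')v_j(\xi')\,d\nu'(\xi'),\\
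\theta_{\nu'}&=\int v_m\,d\nu',\qquad h=r+Q_m-\theta_{\nu'},\\
v_j(\xi)&=h(Y_0)+\sum_{i=0}^{j-1}\Big\{\prod_{s=1}^i\varrho(Y_s)\Big\}\big\{\varrho(Y_{i+1})h(Y_{i+1})-Q_{j-1-i}(Y_i)\big\}.
\end{aligned}\tag{10}
$$
For $\nu'=\hat\nu$, this is a finite system in the values at the observed windows. Set $\tilde\theta=\theta_{\hat\nu}$, or zero if the system is singular.

Let $P$ be the transition operator of the blocks under $(p,\pi)$, so that
$$Pf(y)=\int k(y,y')\varrho(y')f(y')\,d\mu(y').$$
Let $\omega$ be its stationary density with respect to $\mu$, and let $V$ solve $V-PV+\int V\,d\mu=r$. Define
$$\phi_p=\omega(Y_0)\Big\{\prod_{s=1}^{m-1}\varrho(Y_s)\Big\}\big\{\varrho(Y_m)V(Y_m)-PV(Y_{m-1})\big\}.\tag{11}$$

### A.3 The final estimator

In both cases, set
$$\hat\theta=\tilde\theta-\hat\Gamma_m\big(D_{\hat p}^b\phi_{\hat p}\big)-\int\bar D_{\hat p}^b\phi_{\hat p}\,d\hat\nu.\tag{12}$$
Each empirical law uses the window length its integrand requires. For $\hat\Gamma_m$, we enlarge the window if necessary so that $l>M$.

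## Appendix B. Technical proofs

Constants $C$ may depend on $B$, the orders, the window lengths and the fixed bounded functions involved.

### B.1 Auxiliary lemmas

**Lemma 1.** *Fix a stationary policy $\pi$, and let $p,p'\in\mathcal P_l$.*

*(i) There is a unique stationary law. From any initial history, the law of the process after time $t$ is within $Ce^{-t/C}$ of it in total variation.*

*(ii) The stationary density $f_p$ of a fixed window, relative to products of $\lambda(ds)\pi(a\mid s)$, lies in $[1/C,C]$.*

*(iii) We have $\|f_p-f_{p'}\|_e\le C\|p-p'\|_e$ for $e\in\{2,\infty\}$.*

**Proof.** Consecutive blocks of length $l$ form a Markov chain with transition density $\bar p\in[B^{-l},B^l]$. This chain contracts total variation by the factor $1-B^{-l}$, which gives (i) and, for one block, (ii).

Telescoping the product that defines $\bar p$, and using $\pi\le Bb$, gives $\|\bar p-\bar p'\|_e\le C\|p-p'\|_e$. For the stationary block densities,
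$$f_p-f_{p'}=(f_p-f_{p'})\bar p+f_{p'}(\bar p-\bar p'),$$
where kernels act on densities from the right. Contraction first bounds the $L^1$ norm of the left side by $C\|p-p'\|_e$. Since $\bar p$ is bounded, the same identity then bounds its $L^e$ norm. Other windows are obtained by multiplying by kernels or taking marginals. ∎

We record three consequences.

First, $k_j$ and $\hat k_j$ are bounded, and $\|k_j-\hat k_j\|_2\le C\|p-\hat p\|_2$. Conditional expectations of bounded functions within a fixed window are likewise Lipschitz in $p$ in $L^2$. All the series in Appendix A converge uniformly. Hence $F_p^\circ$, $\phi_p$, $D_p^b\phi_p$ and $\bar D_p^b\phi_p$ are uniformly bounded and continuous in $p$ in $L^2$.

Second, let $\chi$ and $\zeta$ be bounded scores of finite memory. Under $q_{u\zeta}$, the conditional mean of $\chi$ given the past is $u\int\chi\zeta p_0\,d\lambda$. Part (iii) therefore gives
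$$\mathbb E^\pi_{q_{u\zeta}}\chi=u\,\mathbb E^\pi_{p_0}(\chi\zeta)+O(u^2).\tag{13}$$

Third, let $u=O(N^{-1/2})$. The initial windows contribute $O_p(\sqrt n|u|+nu^2)=o_p(1)$ to the log likelihood ratio of $q_{u\zeta}$ against $p_0$. Expanding the remaining terms $\log(1+u\zeta_{i,t})$ shows that $q_{t\zeta/\sqrt N}$ satisfies (1) with score $t\zeta$. It also shows that the two data laws merge in total variation if $u=o(N^{-1/2})$.

The next lemma uses the argument of Yoshihara (1976).

**Lemma 2.** *Let $p\in\mathcal P_l$. Let $\nu$ be the law of a fixed window, put $\mathbb D=\hat\nu-\nu$, and let $|G|\le1$.*

*(i) Suppose $G$ has a fixed number of window arguments. Integrate each against $\nu$, $\hat\nu$ or $\mathbb D$, using $\mathbb D$ exactly $c$ times. The result has $L^2(\mathbb P_p)$ norm at most $C(\log N/N)^{c/2}$.*

*(ii) If $G$ has one argument, then $\mathbb E(\int G\,d\mathbb D)^2\le C\|G\|_{L^2(\nu)}/N$.*

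**Proof.** For (i), it suffices to prove the bound for the absolute value of the expectation and then apply it to $G\otimes G$. Writing $\hat\nu=\nu+\mathbb D$ and integrating out $\nu$ reduces the problem to the case where every measure is $\mathbb D$. The integral is then an average, over $c$-tuples of observed windows, of a bounded kernel that is centered in each argument.

Call two windows close if they lie in the same trajectory within $C_1\log N$ steps. Suppose one member of a tuple is close to no other. By Lemma 1(i), replacing it by an independent copy changes the expectation by $O(N^{-c})$ when $C_1$ is large. After this replacement the expectation is zero.

Every remaining tuple has at most $c/2$ clusters of close windows. There are $O((N\log N)^{c/2})$ such tuples, which proves (i).

For (ii), the covariance at lag $t$ is at most
$$C\min\{\|G\|_{L^2(\nu)}^2,e^{-t/C}\}\le C\|G\|_{L^2(\nu)}e^{-t/(2C)}$$
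in absolute value. Sum over $t$. ∎

We use the martingale central limit theorem in the following form (McLeish, 1974). If a martingale difference array is bounded by $C/\sqrt N$ and its sum of squares tends in probability to $s^2$, then its sum tends in distribution to $N(0,s^2)$.

By Lemma 2, this applies to bounded finite-memory scores, also along sequences of kernels. Under $p_0$ it extends to all scores by $L^2$ approximation, because $N^{-1/2}\sum\zeta_{i,t}$ has variance $\|\zeta\|^2$. Joint convergence follows by taking linear combinations.

### B.2 Proof of Theorem 1

We first pass information through hidden bits and then store those bits in the observed state. Assume $u\ne0$, write $\zeta$ as in (2), and put $\gamma=|u|^{1/j}$.

**Step 1: hidden bits.** Attach bits $H_t^{i,s}\in\{-1,1\}$ to time $t$, for $1\le i\le R$ and $1\le s<j$. Set $H_t^{i,0}=1$. With $Z_t=X_{t-\kappa:t-1}$, define
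$$
w_t=\Big\{1+u\gamma^{1-j}\sum_{i=1}^RH_{t-\kappa}^{i,j-1}f_i(Z_t,S_t)\Big\}\prod_{i=1}^R\prod_{s=1}^{j-1}\Big\{1+\gamma H_t^{i,s}H_{t-\kappa}^{i,s-1}g_{i,s}(Z_t)\Big\}.\tag{14}
$$
Call the first factor the *read factor* and the others *write factors*. We have $|w_t-1|\le C\gamma$.

Averaging over $H_t$ removes the write factors, and the read factor integrates to one against $p_0$. For small $\gamma$, therefore, $p_0w_t$ is a transition density for $(S_t,H_t)$, relative to $\lambda$ times the uniform law on bits.

Start this process with independent $\lambda$-distributed states and uniform bits at times $1-\kappa,\dots,0$, and run it to time $L$. To find the observed density, we average $\prod_{t=1}^Lp_0w_t$ over all bits.

Assign to $H_t^{i,s}$ the due date $t+(j-s)\kappa$. All bits in any one factor of (14) have the same due date, and the read factor at time $\tau$ uses due date $\tau$. The average thus factorizes over due dates:

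- If $(j-1)\kappa<\tau\le L$, all write factors are present. Each multiplies the mean of the transmitted bit by $\gamma g_{i,s}$, so the group averages to $1+u\zeta_\tau$.
- If $\tau>L$, there is no read factor, and the group averages to one.
- If $\tau\le(j-1)\kappa$, the group involves only an initial segment of the observations.

After time $j\kappa$, the observed process therefore has exactly the kernel $q_{u\zeta}$.

**Step 2: storing the bits.** Since $\lambda$ is atomless, we can partition $\mathbb S$ into $J$ cells of mass $1/J$. Give each cell an independent uniform bit vector, and let $H(s)$ be the vector of the cell containing $s$. Substitute $H_t=H(S_t)$ in (14), and call the result $w^H(z,s)$. Define
$$c_H(z)=\int p_0(s\mid z)w^H(z,s)\,\lambda(ds),\qquad p_J=\frac{p_0w^H}{c_H}.$$
This is a kernel of order $\kappa$ with $|p_J/p_0-1|\le C\gamma$. As $\gamma\le c^{1/j}\varepsilon$, it lies in $\mathcal N(\varepsilon)$ when $c$ is small.

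Fix $z$ and condition on the labels of the at most $\kappa$ cells that it meets. The other cells contribute independent terms of size $O(1/J)$ to $c_H(z)$. On those cells, the mean of $w^H(z,s)$ is the read factor. The conditional mean of $c_H(z)$ is thus $1+O(1/J)$, and
$$\sup_z\mathbb E_H\{c_H(z)-1\}^2\le C/J.$$

**Step 3: comparing the laws.** Run $n$ trajectories of $p_J$ to a fixed time $L$, from the initial state distribution of Step 1. By the last display, dropping all the normalizers $c_H$ changes their averaged joint density by $o(1)$ in $L^1$ as $J\to\infty$.

Outside a set of reference measure at most $n^2(L+\kappa)^2/J$, all states lie in distinct cells. Their labels are then independent and uniform. On this set of paths, the averaged unnormalized density equals the observed density of $n$ independent copies of the process in Step 1. All these densities are bounded independently of $J$, so the two laws converge to each other in total variation.

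Keep only the last $T$ observations of each trajectory. By Lemma 1(i), each law is within $nCe^{-(L-T)/C}$ of its stationary counterpart, uniformly in $J$. Letting first $J\to\infty$ and then $L\to\infty$ proves (i).

For a bounded window function $G$, apply (i) with $n=1$ and $n=2$. The first two moments of the random variable $\mathbb E^\pi_{p_J}G$ converge to $\mathbb E^\pi_{q_{u\zeta}}G$ and its square. This proves (ii). ∎

### B.3 Proof of Theorem 3

The map $\nu'\mapsto\Gamma_m(F;\nu')$ is a polynomial with uniformly bounded kernels. Expand it at the true law $\nu$:
$$\Gamma_m(F;\nu')=\Gamma_m(F;\nu)+\int\psi\,d(\nu'-\nu)+\mathrm{Rem}(\nu'-\nu).\tag{15}$$
Every term of the remainder contains at least two factors $\nu'-\nu$.

To compute $\psi$, collect the terms in which the perturbed piece is $Y_{i:j}$. The edges bordering this piece must be cut, and the edges inside it must be uncut. Summing over all other edges as in Theorem 2 gives $\psi=\sum_{0\le i\le j\le m+1}\psi_{ij}$, where
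$$\psi_{ij}(y_{i:j})=\int F\,L_iR_j\prod_{t\notin[i,j]}d\mu_t.$$
Here $L_0=R_{m+1}=1$, and otherwise
$$L_i=-\hat k_{i-1}\prod_{t<i-1}(k_t-\hat k_t),\qquad R_j=-\hat k_j\prod_{t>j}(k_t-\hat k_t).$$

If $i\ge2$ or $j\le m-1$, some factor $k_t-\hat k_t$ is integrated in both of its arguments. Hence $|\psi_{ij}|\le C\varepsilon$.

Four terms remain, with $i\in\{0,1\}$ and $j\in\{m,m+1\}$. Replacing $\hat k_0,\hat k_m$ by $k_0,k_m$ changes them by $O(\varepsilon)$ in $L^2(\nu)$ and produces the four terms of (5). Therefore
$$\|\psi\|_\infty\le C,\qquad\|\psi-F_p^\circ\|_{L^2(\nu)}\le C\varepsilon.\tag{16}$$

Now take $\nu'=\hat\nu$. The first term of (15) is $O(\varepsilon^{m+1})$ by Theorem 2. The remainder is $O_p(\log N/N)$ by Lemma 2(i). By (16) and Lemma 2(ii), replacing $\psi$ by $F_p^\circ$ costs $O_p(\sqrt{\varepsilon/N})$. Since $F_p^\circ$ has mean zero, (6) follows.

The shifts of $F_p^\circ$ are bounded martingale differences, and $\hat s^2=\mathbb E_p(F_p^\circ)^2+O(\varepsilon)$. The martingale central limit theorem gives the claimed level along every admissible sequence, and hence uniformly. ∎

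### B.4 Proof of Theorem 4

**Part (i).** Let $\zeta'$ be simple of depth $m$, and let $\mathbb Q_N'$ be the data law under $q_{\zeta'/\sqrt N}$. Since $\sqrt N\varepsilon^m\to\infty$, Theorem 1 applies for all large $N$. A valid test therefore rejects with probability at most $\alpha+o(1)$ under $\mathbb Q_N'$.

Both $\mathbb Q_N$ and $\mathbb Q_N'$ satisfy (1), so they are mutually contiguous with $\mathbb P_{p_0}$. By joint normality and Le Cam's third lemma, under $\mathbb Q_N'$,
$$\log\frac{d\mathbb Q_N}{d\mathbb Q_N'}\Rightarrow N(-s^2/2,s^2),\qquad s=\|\zeta-\zeta'\|.$$
The Neyman–Pearson lemma bounds the limiting power by $\Phi(s-z_\alpha)$. Simple scores of depth $m$ are dense in $\mathcal T_M$, so we may let $\zeta'\to\Pi_M\zeta$.

**Part (ii).** Validity follows from Theorem 3. Under $p_0$, the limiting covariance of $\sqrt N\hat\Gamma_m(F)$ with the log likelihood ratio is $\langle F^\circ,\zeta\rangle$. Le Cam's third lemma gives the power formula.

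If $\zeta\in\mathcal T_M$, this power and the bound both equal $\alpha$. Otherwise, choose bounded window functions $F\to\zeta$ in $L^2$. Their projections satisfy $F^\circ\to\zeta-\Pi_M\zeta$, so the power tends to the bound. For bounded $\zeta$ of finite memory we can take $F=\zeta$. ∎

### B.5 Proof of Theorem 5

Suppose $u/u_*\to0$. At indices where $u\le c\varepsilon^j$, apply Theorem 1. At the other indices $\varepsilon^j=O(u)$, which forces $u=o(N^{-1/2})$. The data laws under $q_{u\zeta}$ and $p_0$ then merge in total variation. This proves the first claim.

Suppose $u/u_*\to\infty$, and take $m=j-1$. Under the null, Theorem 3 gives $\hat\Gamma_m(\zeta)=O_p(u_*)$ uniformly, so the size tends to zero.

Let $\nu_u$ be the window law under $q_{u\zeta}$. Lemma 1 gives $d\nu_u/d\nu_0=1+O(u)$ uniformly. Apply (15) and (16) at $p_0$, followed by (13):
$$\Gamma_m(\zeta;\nu_u)=u\|\zeta-\Pi_{(j-1)\kappa}\zeta\|^2+O(\varepsilon^j+u\varepsilon+u^2).$$
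The coefficient of $u$ is positive. Expanding the polynomial at $\nu_u$ and using Lemma 2 gives
$$\hat\Gamma_m(\zeta)=\Gamma_m(\zeta;\nu_u)+O_p(N^{-1/2}).$$
Since $\sqrt{uu_*}=o(u)$, the power tends to one. ∎

### B.6 Proof of Theorem 6 and Corollary 1

Step 1 proves the lower bound. Steps 2 and 3 show that, uniformly over $p\in\mathcal N(\varepsilon)$,
$$\tilde\theta-\theta(p)=\int\phi_p\,d\mathbb D+o_p(N^{-1/2}).\tag{17}$$
This is immediate in case (a), so those steps concern case (b). Steps 4 and 5 identify the limit of $\hat\theta$.

**Step 1: the gradient and the lower bound.** Take the expectation of (9), written for $p_0$, under $q_{u\zeta}$ and the same policy. The action term has mean zero, and so does $W_{-1}-W_0$. By (13),
$$\mathbb E^\pi_{q_{u\zeta}}G-\mathbb E^\pi_{p_0}G=u\,\mathbb E^\pi_{p_0}\{\zeta\,D^\pi_{p_0}G\}+O(u^2).$$
This proves (7), with $\chi_l=\Pi_lD^b_{p_0}G$ in case (a) and $\chi_l=\omega_l\delta$ in case (b). It follows from (7) that $\Pi_M\chi_l=\chi_M$ for $l\ge M$.

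Fix a nonzero simple score $\zeta$ of depth $m$ and a real number $t$. Put $q=q_{t\zeta/\sqrt N}$. For large $N$, Theorem 1 supplies mixtures over $\mathcal N(\varepsilon)$ whose data laws converge to that of $q$, and for which $\theta(p_J)\to\theta(q)$ in probability. The loss is bounded and uniformly continuous. Letting $J\to\infty$ at fixed $N$ thus gives, for every estimator,
$$\sup_{p\in\mathcal N(\varepsilon)}\mathbb E_p\ell\big(\sqrt N\{\hat\theta-\theta(p)\}\big)\ge\mathbb E_q\ell\big(\sqrt N\{\hat\theta-\theta(q)\}\big).$$

We use the Hájek–Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). For a locally asymptotically normal family with information $I>0$ and parameter derivative $\dot\theta$, it states that the supremum, over finite sets of local parameters, of the limit inferior of the maximal risk is at least $\mathbb E\ell(\dot\theta Z/\sqrt I)$.

Here $I=\|\zeta\|^2$ and $\dot\theta=\langle\chi_M,\zeta\rangle$. Letting $\zeta\to\chi_M$ gives the lower bound $\mathbb E\ell(\sigma_MZ)$. If $\chi_M=0$, that bound is trivial.

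**Step 2: the population system.** Write (10) as
$$v=e^r+\mathcal W_{\nu'}v,\qquad \mathcal W_{\nu'}v=\int w(\cdot,\xi')v(\xi')\,d\nu'(\xi').$$
The vector $e^r$ collects the reward terms and does not depend on $\hat k$. Both $e^r$ and the matrix kernel $w$ are uniformly bounded. Let $K$ be the operator $P$ with $\hat k$ in place of $k$, and put $\Delta=P-K$. Its norm on $L^2(\mu)$ is at most $C\varepsilon$.

The equation $V-PV+\int V\,d\mu=f$ has the unique solution
$$\mathcal Gf=\int\omega f\,d\mu+\sum_{t\ge0}\Big(P^tf-\int P^tf\,d\mu\Big).$$
The operator $\mathcal G$ is uniformly bounded on $L^2(\mu)$, because $P$ maps $L^2$ boundedly into $L^\infty$ and contracts oscillations.

First suppose $\hat k=k$. Consider $v=e+\mathcal W_\nu v$ for an arbitrary $e\in L^2(\nu)^{m+1}$. Put $V_j=\mathbb E(v_j\mid Y_0)$, $z_j=\mathbb E(e_j\mid Y_0)$ and $z_{-1}=0$. With $h=PV_m-\int V_m\,d\mu$, conditioning gives
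$$V_j-z_j=\sum_{i\le j}P^ih-\sum_{i<j}P^{i+1}V_{j-1-i}.$$
Subtracting $P$ times the equation for $j-1$ yields
$$V_j=h+z_j-Pz_{j-1},\qquad V_m=\mathcal G(z_m-Pz_{m-1}).$$
Now $\mathcal W_\nu v$ depends on $v$ only through the $V_j$, so $\|v\|_2\le C\|e\|_2$. As $\mathcal W_\nu$ is compact, $I-\mathcal W_\nu$ is invertible with a uniformly bounded inverse. Moreover,
$$\int v_m\,d\nu=\int\omega(z_m-z_{m-1})\,d\mu.$$
Thus the functional $e\mapsto\int v_m\,d\nu$ is represented by
$$v^*=(0,\dots,0,-\omega(Y_0),\omega(Y_0))^\top.$$

For general $\hat k$, the operator $\mathcal W_\nu$ changes by $O(\varepsilon)$ in norm. Its resolvent therefore stays bounded for large $N$. The solution $v$ of (10) and the representer $v^*$ change by $O(\varepsilon)$ in $L^2$. They are uniformly bounded because $w$ is.

Conditioning in (10), now with $h=r+KV_m-\theta_\nu$, gives $V_0=h$ and $V_j=h+\Delta V_{j-1}$. Hence $(I-\Delta)V_m=h-\Delta^{m+1}h$, that is,
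$$V_m-PV_m+\theta_\nu=r-\Delta^{m+1}h.$$
Integrating against $\omega\,d\mu$ gives
$$\theta_\nu-\theta(p)=-\int\omega\,\Delta^{m+1}h\,d\mu=O(\varepsilon^{m+1}).\tag{18}$$

When $\hat k=k$, these equations give $V_j=h=V$ and $Q_j=PV$. Then $v^{*\top}v=\omega(Y_0)(v_m-v_{m-1})=\phi_p$. In general, therefore,
$$\|v^{*\top}v-\phi_p\|_{L^2(\nu)}\le C\varepsilon.\tag{19}$$

**Step 3: the empirical system.** The operator $\mathcal W_\nu$ maps $L^2(\nu)$ into bounded functions. Hence $I-\mathcal W_\nu$ also has a bounded inverse on bounded functions with the supremum norm. Define the bounded kernel $\tau(\cdot,\xi')=(I-\mathcal W_\nu)^{-1}w(\cdot,\xi')$, and set
$$\mathcal Lf=\int\tau(\cdot,\xi')f(\xi')\,d\mathbb D(\xi').$$
The empirical system is equivalent to $\hat v=v+\mathcal L\hat v$. Any solution satisfies
$$\theta_{\hat\nu}-\theta_\nu=\int v^{*\top}\hat v\,d\mathbb D,$$
because $v^*(\xi')^\top$ is the last row of $I+\int\tau(\xi,\xi')\,d\nu(\xi)$.

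Put $\bar\nu=\nu+\hat\nu$ and $\tau_2(\xi,\xi'')=\int\tau(\xi,\xi')\tau(\xi',\xi'')\,d\mathbb D(\xi')$. In the supremum operator norm, $\|\mathcal L\|\le C$ and
$$\|\mathcal L^3\|\le C\Big(\iint|\tau_2|^2\,d\bar\nu\,d\bar\nu\Big)^{1/2}=O_p\big(\sqrt{\log N/N}\big),$$
by Lemma 2(i). With probability tending to one, the system thus has a unique solution, and
$$\hat v=\sum_{j=0}^5\mathcal L^jv+O_p(\log N/N)$$
in supremum norm.

For $j\ge1$, the integral $\int v^{*\top}\mathcal L^jv\,d\mathbb D$ contains at least two factors $\mathbb D$, so it is $O_p(\log N/N)$. Combining this with (18), (19), Lemma 2(ii) and (C3) proves (17).

**Step 4: identifying the projection.** We claim that
$$\Pi_MD^b_{p_0}\phi_{p_0}=\chi_M.\tag{20}$$
In case (a), this was shown in Step 1.

In case (b), place $\phi=\phi_{p_0}$ on times $0,\dots,M+\kappa-1$, and take a bounded $\zeta\in\mathcal T_M$. The definition of $D^b_{p_0}$ and stationarity give
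$$\langle D^b_{p_0}\phi,\zeta\rangle=\sum_{t\le M+\kappa-1}\mathbb E(\phi\,\zeta_t).$$
Since $\mathbb E(\phi\mid\mathcal F_{M-1})=0$, only $M\le t\le M+\kappa-1$ contribute. For these $t$, the function $\zeta_t$ depends only on observations inside the window.

The term of (11) containing $PV$ is $\mathcal F_{M-1}$-measurable, so it is orthogonal to $\zeta_t$. The weights in the other term change the policy from $b$ to $\pi$. Consequently,
$$\mathbb E(\phi\,\zeta_t)=\mathbb E^\pi\{V(Y_m)\zeta_t\}=\sum_{j\ge0}\mathbb E^\pi\{r(X_{M+\kappa-1+j\kappa})\zeta_t\}.$$
As $t$ and $j$ vary, the lag between the reward and the score takes every nonnegative value exactly once. The total is
$$\sum_{i\ge0}\mathbb E^\pi\{r(X_i)\zeta_0\}=\mathbb E^\pi(\delta\zeta)=\langle\omega_M\delta,\zeta\rangle.$$
This proves (20).

**Step 5: the final estimator.** Write $D_p=D_p^b\phi_p$ and $\bar D_p=\bar D_p^b\phi_p$. Sum (9) over the data. The boundary terms are bounded, centered and independent across trajectories. They contribute $O_p(\sqrt n/N)=o_p(N^{-1/2})$ to the average, as do changes of window length in centered averages. By (17),
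$$\tilde\theta-\theta(p)=\int(D_p+\bar D_p)\,d\hat\nu+o_p(N^{-1/2}).$$

Since $D_{\hat p}-D_p\to0$ in $L^2$, Theorem 3 and Lemma 2(ii) give
$$\hat\Gamma_m(D_{\hat p})=\int\{D_p-\mathbb E_p(D_p\mid X_{-M:-1},S_0)\}\,d\hat\nu+o_p(N^{-1/2}).$$
Both $\bar D_{\hat p}$ and $\bar D_p$ have mean zero under $p$, because they are centered with the true policy $b$. Their difference tends to zero in $L^2$, so its sample mean is $o_p(N^{-1/2})$. Substituting in (12),
$$\hat\theta-\theta(p)=\int\mathbb E_p(D_p\mid X_{-M:-1},S_0)\,d\hat\nu+o_p(N^{-1/2}).\tag{21}$$

The shifts of this integrand are bounded martingale differences. Their variance tends to $\sigma_M^2$ by continuity and (20). The martingale central limit theorem gives the stated limit along every sequence in $\mathcal N(\varepsilon)$. Since $\ell$ is bounded and continuous, the maximal risk converges to $\mathbb E\ell(\sigma_MZ)$. This proves Theorem 6.

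Finally, under $p_0$ the estimator and the test statistic have influence functions $\chi_M$ and $F^\circ$, by (21) and (6). These are orthogonal, so their joint normal limit has independent components. Under $q_{\zeta/\sqrt N}$, Le Cam's third lemma preserves this covariance and shifts the mean of $\sqrt N\{\hat\theta-\theta(p_0)\}$ by $\langle\chi_M,\zeta\rangle$. By (7), the parameter shifts by $\langle\chi_l,\zeta\rangle$ on the same scale. The difference is $-\langle\chi_l,\zeta-\Pi_M\zeta\rangle$, which proves Corollary 1. ∎
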